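# On the Number of Entries Needed for the Approximate Principal Components Analysis of Large Bounded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a data matrix must be read in order to carry out a principal components analysis (PCA). The $n\times p$ matrix $X$ is fixed and arbitrary, except that its entries lie in $[-1,1]$, and entries may be read adaptively. Let $\lambda_j$ be the singular values of $X/\sqrt{np}$, and put
$$N_\epsilon=1+\sum_j\frac{\lambda_j^2}{\sqrt{\lambda_j^2+\epsilon^2}},\qquad D_\epsilon=\sum_j\min\Big\{1,\frac{\lambda_j^2}{\epsilon^2}\Big\}.$$
We replace the scalar rescaling in the Nyström method by a calibrated weight matrix. With probability 0.9, the resulting method finds every $\lambda_j$ to within $O(\epsilon)$ from $N_\epsilon^2/\epsilon^2$ entries, up to powers of $\log(1/\epsilon)$, whatever $n$ and $p$ are. Given a bound $l\ge\max\{1,D_\epsilon\}$, it computes the loadings of any variable from $O(l\log(1/\epsilon))$ further entries, with subspace error $O(\sqrt d\,\epsilon/(\lambda_d-\lambda_{d+1}))$ for $d$ components. The same holds for scores. For every spectrum whose top value exceeds a constant multiple of $\epsilon$, we prove that the count for singular values is optimal up to logarithms, in the worst case over matrices with comparable or smaller effective dimensions. We prove a corresponding lower bound for the leading loading vector.

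## 1 Introduction

Genotypes, word occurrences, ratings and pixel intensities all give large matrices with bounded entries, and PCA is often the first analysis applied to them. Let $X\in[-1,1]^{n\times p}$ hold $n$ observations of $p$ variables. Write
$$A=X/\sqrt{np}=U\Lambda V^\top,$$
with singular values $\lambda_1\ge\lambda_2\ge\cdots$, so that $\sum_j\lambda_j^2\le1$. For another matrix $G$ we write $\lambda_j(G)$, $N_\epsilon(G)$ and $D_\epsilon(G)$. Lists of singular values are padded with zeros.

An analyst wants the singular values, the span $\mathcal V_d$ of the first $d$ columns of $V$ (the loadings), and the corresponding span $\mathcal U_d$ for $U$ (the scores). As in Homrighausen and McDonald (2016), we compare subspaces through their orthogonal projections:
$$\Delta(\mathcal G,\mathcal H)=\|\Pi_{\mathcal G}-\Pi_{\mathcal H}\|_F .$$

**The cost of reading.** Homrighausen and McDonald asked how accuracy trades against cost when exact PCA is out of reach, and compared two particular approximations. We ask for the best trade-off available to any method, with cost measured by the number of entries read. No distribution is assumed for the rows, and no incoherence is assumed for the singular vectors.

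### 1.1 Approximation Methods

The Nyström method (Williams and Seeger, 2001) decomposes a sampled block, rescales it by the sampling fraction, and extends its singular vectors to the unsampled indices. The column-sampling method decomposes a rescaled set of whole columns of the covariance matrix.

Rescaling by a scalar is wasteful even at rank one. Let $X$ equal one on half of the rows and half of the columns, and zero elsewhere. The rescaled singular value of a small random $l_1\times l_2$ block has error of order $l_1^{-1/2}+l_2^{-1/2}$, so accuracy $\epsilon$ costs $\epsilon^{-4}$ entries. Yet $\epsilon^{-2}$ entries from one nonzero row, and as many from one nonzero column, would do. We show how to obtain such savings without knowing in advance what structure the matrix has.

### 1.2 Related Work

Bhattacharjee et al. (2024) approximate the whole spectrum of a bounded symmetric matrix from a random principal submatrix, building on Bakshi et al. (2020). Swartworth and Woodruff (2025) show that a submatrix of side $\tilde O(\epsilon^{-2})$ suffices, where $\tilde O$ hides logarithms. This reads $\tilde O(\epsilon^{-4})$ entries regardless of the spectrum, and it is the best published general bound that we know. For nonnegative definite matrices, combining it with Musco and Musco (2017) gives $\tilde O(\epsilon^{-3})$.

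Menand et al. (2026) determine the necessary side length under length-squared sampling. Bhattacharjee et al. (2026) approximate eigenvectors of bounded matrices from sampled columns, using $\tilde O(1/\epsilon)$ columns in the nonnegative definite case. These two bounds count rows or columns. Our method also touches about $\epsilon^{-2}$ rows, but it reads few entries from most of them.

For random observations, Gonen et al. (2016) and Saad-Falcon et al. (2026) study PCA with few measurements per observation. Yang et al. (2021) analyze sketched PCA in spiked models.

Several of our ingredients have precedents.

- Refining sampling probabilities from scale to scale comes from recursive ridge leverage sampling (Musco and Musco, 2017; Rudi et al., 2018), which applies to nonnegative definite matrices.
- A staircase of sampled blocks appears in the rank tester of Balcan et al. (2019).
- Pairing many cheap samples with a few expensive ones is the principle of multilevel Monte Carlo (Giles, 2008). Dölz (2023) applies it to covariances.
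- Our update of the weight matrix is the regression formula of Anderson (1957) for monotone missing data, used in the spirit of survey calibration (Deville and Särndal, 1992).
- The last step of Algorithm 3 adapts the iterated residual sampling used by Krieg (2019).

### 1.3 Our Contribution

We show that $\tilde O(N_\epsilon^2/\epsilon^2)$ entries suffice for the singular values of every bounded matrix. The quantity $N_\epsilon$ is a truncated nuclear norm, and
$$N_\epsilon\le1+\min\Big\{\sum_j\lambda_j,\ 1/\epsilon\Big\}.$$
The count is therefore never worse than $\tilde O(\epsilon^{-4})$. It is $\tilde O(\epsilon^{-2})$, the cost of estimating a single average, whenever the nuclear norm of $A$ is bounded. The method does not need to know $N_\epsilon$.

Given $D_\epsilon$ up to a constant, all loadings cost a further $\tilde O(pD_\epsilon)$ entries and all scores a further $\tilde O(nD_\epsilon)$. Theorem 4.3 gives lower bounds against all adaptive methods, for each spectrum with $\lambda_1\ge C_0\epsilon$.

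## 2 Approximate PCA

Throughout, $\epsilon\le1/2$, $L=\log(2/\epsilon)$, and $C,c$ denote positive absolute constants. For $a\ge1$ we have $N_{\epsilon/a}\le aN_\epsilon$ and $D_{\epsilon/a}\le a^2D_\epsilon$. Constant factors in $\epsilon$ are therefore harmless, and in the algorithms we take $\epsilon=2^{-K}$. We work under a slightly more general form of boundedness.

**Condition 1.** There are known positive numbers $\alpha_t,\beta_i$ such that $\sum_t\alpha_t\le1$, $\sum_i\beta_i\le1$ and $A_{ti}^2\le\alpha_t\beta_i$.

For $A=X/\sqrt{np}$, take $\alpha_t=1/n$ and $\beta_i=1/p$.

To *sample at rates* $r_t$ is to keep each index $t$ independently with probability $\pi_t=\min\{1,r_t\}$. The sampling matrix $S$ has one row $\pi_t^{-1/2}e_t^\top$ for each index kept. Products of such matrices are also called sampling matrices. We write
$$G\approx_\epsilon A\quad\text{if}\quad\big|\|Gx\|-\|Ax\|\big|\le\epsilon\|x\|\ \text{ for all }x.$$
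By the min-max principle, this implies $|\lambda_j(G)-\lambda_j(A)|\le\epsilon$ for all $j$.

**Weights.** For a matrix $B$ with rows $b_1^\top,\dots,b_n^\top$ and a scale $s>0$, define
$$w_s(t;B)=\alpha_t+b_t^\top(B^\top B+s^2I)^{-1/2}b_t .$$
Let $w_s(t)=w_s(t;A)$, and define column weights $w_s'(i)$ in the same way from $A^\top$ and $\beta$. Then
$$w_s(t)=\alpha_t+\sum_j\frac{\lambda_j^2}{\sqrt{\lambda_j^2+s^2}}\,U_{tj}^2. \tag{1}$$
It follows that
$$w_1\le2\alpha,\qquad w_s\le w_{s/2}\le2w_s,\qquad \sum_tw_s(t)\le N_\epsilon\quad(s\ge\epsilon), \tag{2}$$
and likewise for $w'$.

Ridge leverage scores have exponent $-1$ where these weights have $-1/2$. With our exponent, the weights bound every entry of what remains of $A$ after its singular values above $s$ are removed. This allows column weights to be used for learning row weights, and conversely.

**Calibration.** Suppose that vectors on a set of rows are measured by a quadratic form $W$. Let $Q$ be a known matrix with orthonormal columns on those rows, and let $S$ subsample them. On the smaller set we use
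$$W_+=F^\top Q^\top WQF+(I-SQF),\qquad F=(SQ)^\dagger. \tag{3}$$
This form regresses a vector on $SQ$. It measures the fitted part using the larger set of rows, and only the residual using the smaller set.

At scale $s$, about $N_\epsilon/s$ landmark columns leave a residual of norm $O(s)$. About $N_\epsilon s/\epsilon^2$ rows preserve that residual to accuracy $\epsilon$. The product of these two numbers is the same at every scale.

## 3 Computations

Put $s_k=2^{-k}$, $\delta=\epsilon/(100(K+1))$ and $\omega=C_1L$, where $C_1$ is a large constant. A preliminary subsampling, which reads no entries, makes $n$ and $p$ polynomial in $1/\epsilon$ (Appendix A.3).

> **Algorithm 1: Landmarks.** Set $\hat w_0=2\alpha$ and $\hat w_0'=2\beta$. For $k=0,\dots,K$:
>
> 1. Independently sample rows at rates $\omega\hat w_k/s_k$ and columns at rates $\omega\hat w_k'/s_k$, obtaining $\Phi_k$ and $\Psi_k$. Let $J_k$ be the set of sampled columns. Read $M_k=\Phi_kA\Psi_k^\top$.
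> 2. With $b_t=\Psi_kA^\top e_t$, define
> $$\hat w_{k+1}(t)=\min\Big\{2\hat w_k(t),\ 6\big[\alpha_t+b_t^\top(M_k^\top M_k+s_k^2I)^{-1/2}b_t\big]\Big\}.$$
> Define $\hat w_{k+1}'$ symmetrically.

Weights are evaluated only when needed. To draw $\Phi_k$, give each row a fresh uniform label $\xi_t\in[0,1]$. For $j=0,\dots,k$, discard the row as soon as
$$\xi_t>\omega s_j\hat w_j(t)/s_k^2. \tag{4}$$
Since $s_j\hat w_j(t)$ is nonincreasing in $j$, the survivors have the required distribution. Moving a row from $j$ to $j+1$ costs $|J_j|$ reads. Columns are drawn in the same way.

> **Algorithm 2: Calibration.** Let $T_0$ be all rows, $\Omega_0=W_0=I$ and $\mathcal Z_0=\{0\}$. For $k=0,\dots,K$, write the rows of $\Omega_k$ as $\gamma_te_t^\top$, $t\in T_k$, and do the following.
>
> 1. If $k=0$, let $Q$ have no columns. Otherwise read the rows $T_k$ on $J_{k-1}\cup J_k$, and let $Q$ be an orthonormal basis of $\mathcal Z_k+\operatorname{ran}(\Omega_kA\Psi_k^\top)$. Denote the rows of $Q$ by $q_t^\top$.
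> 2. Sample $T_{k+1}\subset T_k$, with sampling matrix $S$, at rates
> $$r_t=\omega\delta^{-2}\big(s_k^2\|q_t\|^2+s_k\gamma_t^2\hat w_k(t)\big).$$
> 3. Set $\Omega_{k+1}=S\Omega_k$ and $\mathcal Z_{k+1}=\operatorname{ran}(SQ)$. Obtain $W_{k+1}$ from $W_k$ by (3).
>
> Return $\Omega=\Omega_{K+1}$ and $W=W_{K+1}$.

> **Algorithm 3: Calibrated Nyström PCA.**
>
> 1. Apply Algorithms 1 and 2 to $A$, obtaining $(\Omega,W)$. Apply them to $(\Omega A)^\top$, obtaining $(\Omega',W')$.
> 2. Read $\Omega A\Omega'^\top$. Form $M_\circ=\Omega A\Omega'^\top W'^{1/2}$ and $M=W^{1/2}M_\circ$. Return $\hat\lambda_j=\lambda_j(M)$.
> 3. For loadings, take further inputs $d$ and $l$. Let $Y$ hold the first $d$ left singular vectors of $M$. Let $Q$, with rows $q_t^\top$, hold the left singular vectors of $M_\circ$ with singular value above $2\epsilon$. Set $R_0=W^{1/2}Y$. For $j=0,\dots,K-1$, draw $S_j$ at rates
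> $$4\|q_t\|^2+l\,\|R_j^\top e_t\|^2/\|R_j\|_F^2$$
> (with $0/0=0$), and set $R_{j+1}=QQ^\top(I-S_j^\top S_j)R_j$. Return $\hat Y=\sum_jS_j^\top S_jR_j$, which represents
> $$\hat V=A^\top\Omega^\top\hat Y .$$

The last formula is a Nyström extension. Row $i$ of $\hat V$ requires one entry of column $i$ for each nonzero row of $\hat Y$. Once the preliminary sample is drawn, all other arithmetic takes time polynomial in $1/\epsilon$. Table 1 evaluates the bounds of the next section.

| Matrix | Entries for all singular values | Further entries per variable or observation |
|---|---|---|
| Arbitrary | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| $\lambda_j\le j^{-a}$, fixed $\tfrac12<a<1$ | $\epsilon^{-2/a}$ | $\epsilon^{-1/a}$ |
| $\lambda_j\le j^{-a}$, fixed $a\ge1$ | $\epsilon^{-2}$ | $\epsilon^{-1/a}$ |
| Nonnegative definite | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| $\sum_{j>r}\lambda_j^2\le\tau$, $r\ge1$ | $r\epsilon^{-2}+\tau^2\epsilon^{-4}$ | $r+\tau\epsilon^{-2}$ |

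*Table 1: Upper bounds for matrices with entries in $[-1,1]$, omitting constants and powers of $L$.*

## 4 Theoretical results

The first result compresses the observations while preserving the variation in every direction of $\mathbb R^p$. The rows it selects need not be read in full.

**Theorem 4.1 (Calibration bound).** *Assume Condition 1. Algorithms 1 and 2, with the preliminary subsampling, return a sampling matrix $\Omega$ with $\mathbb E\,\Omega^\top\Omega=I$ and a matrix $W\succeq0$. With probability at least 0.99, they read at most $CL^6N_\epsilon^2/\epsilon^2$ entries, $\Omega$ has at most $CL^4N_\epsilon/\epsilon$ rows, $\|W\|\le2$, and*
$$W^{1/2}\Omega A\approx_\epsilon A .$$

**Theorem 4.2 (PCA bound).** *Assume Condition 1. Fix $d$ with $\lambda_d>\lambda_{d+1}$, and fix $l\ge\max\{1,D_\epsilon\}$. With probability at least 0.9, the following hold.*

*(a) Steps 1 and 2 of Algorithm 3 read at most $CL^8N_\epsilon^2/\epsilon^2$ entries, and $\max_j|\hat\lambda_j-\lambda_j|\le3\epsilon$. This part requires neither a gap nor the input $l$.*

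*(b) $\hat Y$ has at most $ClL$ nonzero rows, and*
$$\Delta(\operatorname{ran}\hat V,\mathcal V_d)\le\frac{C\sqrt d\,\epsilon}{\lambda_d-\lambda_{d+1}}.$$

*Applying the algorithm to $A^\top$ gives the same result for $\mathcal U_d$.*

**Remark 4.1.** Centering does not require the column means. Consider the $n^2\times p$ matrix with entries $(X_{ti}-X_{t'i})/2$. It is bounded by one, and each of its entries costs two reads. It has the same loadings as the centered $X$, and its normalized singular values are smaller by exactly the factor $\sqrt2$. Our bounds do not involve the number of rows, so they cover the singular values and loadings of centered PCA.

For the converse, fix any nonincreasing sequence $\lambda_j^*\ge0$ with $\sum_j\lambda_j^{*2}\le1$, and compute $N_\epsilon^*$ and $D_s^*$ from it. Let $C_0$ be a sufficiently large absolute constant. Let $\mathcal C$ consist of all matrices $X$, of any size and with entries in $[-1,1]$, such that
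$$D_s(X/\sqrt{np})\le C_0D_s^*\qquad\text{for all }s\ge\epsilon .$$
Integrating term by term gives
$$N_\epsilon-1\le\int_\epsilon^\infty D_s\,ds\le2\sqrt2\,(N_\epsilon-1). \tag{5}$$
Thus $N_\epsilon\le CN_\epsilon^*$ throughout $\mathcal C$.

**Theorem 4.3 (Lower bounds).** *Suppose $\lambda_1^*\ge C_0\epsilon$. Consider any randomized method that adaptively reads at most $m$ entries.*

*(a) If it estimates $\lambda_1$ to within $\epsilon$ with probability at least $2/3$ for every $X\in\mathcal C$, then*
$$m\ge\frac{c\,(N_\epsilon^*)^2}{L^7\epsilon^2}.$$

*(b) Let $p\ge C_0D_\epsilon^*$ be a power of two. Suppose that, for every $X\in\mathcal C$ with $p$ columns and $\lambda_1>\lambda_2$, the method returns with probability at least $2/3$ a line within distance $\epsilon/(\lambda_1-\lambda_2)$ of $\mathcal V_1$. Then*
$$m\ge c\Big(pD_\epsilon^*+\frac{(N_\epsilon^*-1)^2}{L^2\epsilon^2}\Big).$$

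Under these hypotheses, and up to powers of $L$, the singular values cost $(N_\epsilon^*)^2/\epsilon^2$ entries on $\mathcal C$. The leading loading vector costs $pD_\epsilon^*+(N_\epsilon^*)^2/\epsilon^2$ whenever $N_\epsilon^*-1$ is bounded away from zero.

## 5 Discussion

The cost of PCA for a bounded matrix has two parts. Finding the principal axes in implicit form costs $\tilde O(N_\epsilon^2/\epsilon^2)$ entries, independently of the dimensions. Writing them out costs about $D_\epsilon$ entries per coordinate. The first part accounts for the saving over a rescaled block.

The results have limits. Errors are additive on the scale $\sqrt{np}$, so a sparse matrix needs a small $\epsilon$ or informative $\alpha$ and $\beta$. The lower bounds are worst-case statements over $\mathcal C$, and individual matrices with more structure may be easier. We have not proved optimality in $d$, tuned the logarithmic factors, or run numerical experiments. It is open to us whether a nonadaptive method can attain the same counts.

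## Appendix A: Proofs of the upper bounds

### A.1 Sampling

We use the matrix Bernstein inequality (Tropp, 2012). If $X_t$ are independent, centered, symmetric $h\times h$ matrices with $\|X_t\|\le R$ and $\|\sum_t\mathbb EX_t^2\|\le R$, then
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|>\eta\Big)\le2h\exp\Big(-\frac{\eta^2}{2R(1+\eta/3)}\Big).$$
The following scale-by-scale use of it is close to arguments of Swartworth and Woodruff (2025).

**Lemma A.1.** *Let $Z$ have $h$ columns and rows $z_t^\top$. Let $S$ sample at rates at least $\kappa\|z_t\|^2/\theta^2$. Except with probability $2h\,(2+\log_2^+(\|Z\|/\theta))\,e^{-\kappa/60}$, we have $SZ\approx_\theta Z$, and hence*
$$\|Z^\top S^\top SZ-Z^\top Z\|\le2\theta\|Z\|+\theta^2 .$$

*Proof.* Take $s=\theta,2\theta,4\theta,\dots$, ending at the first value that is at least $\|Z\|$. Put $H=(Z^\top Z+s^2I)^{-1/2}$. The matrix $HZ^\top(S^\top S-I)ZH$ is a sum of independent centered terms that satisfy the Bernstein hypotheses with $R=\theta^2/(\kappa s^2)$. Take $\eta=\theta/(5s)$. Outside the stated probability, for each such $s$ and every unit $x$,
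$$\big|\|SZx\|^2-\|Zx\|^2\big|\le\frac{\theta}{5s}\big(\|Zx\|^2+s^2\big).$$
If $\|Zx\|\le\theta$, use $s=\theta$ and $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. Otherwise choose $s$ with $s/2<\|Zx\|\le s$ and divide by $\|Zx\|$. ∎

We also need to know that sampling does not inflate the problem. Let $\Omega$ be a sampling matrix with rows $\gamma_te_t^\top$ and $\mathbb E\,\Omega^\top\Omega=I$. The entries of $\Omega A$ satisfy the inequality of Condition 1 with $\gamma_t^2\alpha_t$ in place of $\alpha_t$. The functions $x/\sqrt{x+\epsilon^2}$ and $\min\{1,x/\epsilon^2\}$ are concave, so their traces are concave functions of $A^\top\Omega^\top\Omega A$. Therefore
$$\mathbb E\sum_t\gamma_t^2\alpha_t\le1,\qquad \mathbb EN_\epsilon(\Omega A)\le N_\epsilon,\qquad \mathbb ED_\epsilon(\Omega A)\le D_\epsilon. \tag{6}$$
By Markov's inequality, each quantity is within a constant factor of its bound, outside an event of arbitrarily small constant probability. Dividing the matrix, both bounding sequences and $\epsilon$ by a common factor then restores Condition 1. We use this normalization a bounded number of times.

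### A.2 Learning the weights

Assume for now that $n,p\le(2/\epsilon)^C$. Call an event *likely* if it fails with probability at most $(2/\epsilon)^Ce^{-c\omega}$. We use only polynomially many likely events, so for large $C_1$ they all hold with probability at least 0.999. In each use of Lemma A.1 below, $\kappa$ is a constant multiple of $\omega$.

**Lemma A.2.** *Let $\epsilon\le s\le1$. Let $\Psi$ sample columns at rates at least $\omega w_s'/s$, and put $B=A\Psi^\top$. The following are likely.*

*(i) $\tfrac12w_s(t)\le w_s(t;B)\le2w_s(t)$ for all $t$.*

*(ii) There is a matrix $E$ with $\operatorname{ran}(A-E)\subset\operatorname{ran}B$, $\|E\|\le5s$, and $\|E^\top e_t\|^2\le36\,s\,w_s(t)$ for all $t$.*

*Proof.* Drop the subscript $s$. Write $A=A_>+A_\le$, separating the singular values above $s$ from the rest. Let $V_>$ hold the right singular vectors of $A_>$. The coefficient in (1) is at least $\lambda_j/\sqrt2$ when $\lambda_j>s$, and at least $\lambda_j^2/(\sqrt2s)$ otherwise. Hence
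$$s^2\|V_>^\top e_i\|^2+\|A_\le e_i\|^2\le\sqrt2\,s\,w'(i),\qquad \|A_\le^\top e_t\|^2\le\sqrt2\,s\,w(t).$$
Two applications of Cauchy–Schwarz give the entrywise bound
$$|(A_\le)_{ti}|\le\sqrt{\alpha_t\beta_i}+\sqrt{2(w(t)-\alpha_t)(w'(i)-\beta_i)}\le\sqrt{2w(t)w'(i)}.$$

Fix $t$, put $\gamma^2=s/w(t)$, and form
$$Z=\big[\,sV_>,\ A_\le^\top,\ \gamma A_\le^\top e_t\,\big].$$
Row $i$ of $Z$ has squared norm at most $4s\,w'(i)$, and $\|Z\|\le2s$. By Lemma A.1 it is likely that
$$\Psi Z\approx_{s/50}Z,\qquad \|Z^\top(\Psi^\top\Psi-I)Z\|\le s^2/10. \tag{7}$$

*Part (i).* An operator norm bound is too coarse to see a single row, so we append a magnified copy of it. Let $a=A^\top e_t$, let $A_+$ be $A$ with the extra row $\gamma a^\top$, and put $B_+=A_+\Psi^\top$. For $y\in\mathbb R^{n+1}$,
$$A_+^\top y=Z\begin{pmatrix}s^{-1}V_>^\top A_+^\top y\\ y\end{pmatrix}.$$
With $P=A_+A_+^\top+s^2I$ and $\tilde P=B_+B_+^\top+s^2I$, (7) therefore gives
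$$0.9P\preceq\tilde P\preceq1.1P. \tag{8}$$

Let $f(x)=x/\sqrt{x+s^2}$, so that $f(A_+A_+^\top)=P^{1/2}-s^2P^{-1/2}$. The square root preserves the semidefinite order, and inversion reverses it. Hence
$$\pm\big(f(B_+B_+^\top)-f(A_+A_+^\top)\big)\preceq0.06\,(P^{1/2}+s^2P^{-1/2})\preceq0.06\,\big(f(A_+A_+^\top)+2sI\big). \tag{9}$$

Let $\phi_A$ be the last diagonal entry of $f(A_+A_+^\top)$, and define $\rho_A$ by
$$\phi_A=\gamma^2a^\top(A^\top A+\gamma^2aa^\top+s^2I)^{-1/2}a,\qquad \rho_A=\gamma^2a^\top(A^\top A+s^2I)^{-1}a.$$
Define $\phi_B$ and $\rho_B$ in the same way from $B$ and $\Psi a$. Since $\gamma^2aa^\top\preceq\rho_A(A^\top A+s^2I)$,
$$\phi_A\le\gamma^2(w(t)-\alpha_t)\le\sqrt{1+\rho_A}\;\phi_A. \tag{10}$$
The same holds for $B$, with $w(t;B)$ in place of $w(t)$.

We have $\rho_A\le\gamma^2w(t)/s=1$. The last diagonal entry of $s^2P^{-1}$ is $1/(1+\rho_A)$, and similarly for $\tilde P$, so (8) gives $1+\rho_B\le2.2$. Also $\phi_A\le s$, so (9) gives $|\phi_B-\phi_A|\le0.18s=0.18\gamma^2w(t)$. Substituting into (10),
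$$(2^{-1/2}-0.18)\,w(t)\le w(t;B)\le1.18\sqrt{2.2}\,w(t).$$
This proves (i).

*Part (ii).* By (7), $\Psi V_>$ has full column rank, and
$$\|(\Psi V_>)^\dagger\|\le2,\qquad\|A_\le\Psi^\top\|\le2s,\qquad\|\Psi A_\le^\top e_t\|\le2\sqrt{s\,w(t)}.$$
Put $H=((\Psi V_>)^\dagger)^\top V_>^\top$. Then $A_>\Psi^\top H=A_>$, so $E=A-BH=A_\le-A_\le\Psi^\top H$ has the stated properties. ∎

**Lemma A.3.** *In Algorithm 1 it is likely that, for all $k\le K$,*
$$w_{s_k}\le\hat w_k\le18w_{s_k},\qquad |J_k|\le C\omega N_\epsilon/s_k,$$
*that the corresponding bounds hold with rows and columns exchanged, and that at most $CL^3N_\epsilon^2/\epsilon^2$ entries are read.*

*Proof.* The weight bounds hold at $k=0$ by (2). Suppose they hold at $k$. Write $s=s_k$ and $B=A\Psi_k^\top$, and condition on a $\Psi_k$ for which Lemma A.2 holds.

The matrix $B(B^\top B+s^2I)^{-1/2}$ has norm at most one. Its row $t$ has squared norm at most $w_s(t;B)/s\le2w_s(t)/s$. Apply Lemma A.1 to this matrix and the independent sample $\Phi_k$, with $\theta=1/10$. It is likely that
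$$\tfrac12(B^\top B+s^2I)\preceq M_k^\top M_k+s^2I\preceq2(B^\top B+s^2I).$$
The square bracket in Algorithm 1 is then within a factor $2\sqrt2<3$ of $w_s(t)$. Together with (2), this gives the row bounds at $k+1$. The column bounds follow by symmetry.

The expected size of $J_k$ is at most $18\omega N_\epsilon/s_k$. While $\Phi_k$ is drawn, the expected number of rows that survive test $j$ of (4) is at most $18\omega N_\epsilon s_j/s_k^2$. Both bounds exceed $\omega$, so by Chernoff's inequality it is likely that the counts are at most twice these bounds. Each pair $j<k$ thus costs at most $C\omega^2N_\epsilon^2/s_k^2$ reads, and so does $M_k$. Summing over $j$ and $k$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

Condition on a run of Algorithm 1 for which Lemmas A.2 and A.3 hold. For $k\ge1$, let $E_k$ be the matrix of Lemma A.2(ii) at scale $s_k$. Let $E_0=A$, which satisfies the same two norm bounds.

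**Accuracy.** We show by induction that the following are likely:
$$\|W_k\|\le(1-\delta/\epsilon)^{-2k}\le2,\qquad \|\Omega_kE_j\|\le5s_j+k\delta\le6s_j\quad(j\ge k), \tag{11}$$
$$W_{k+1}^{1/2}\Omega_{k+1}A\approx_{25\delta}W_k^{1/2}\Omega_kA. \tag{12}$$
By (3), the range of $W_k-I$ always lies in $\mathcal Z_k$.

Assume (11) at step $k$, and write $s=s_k$. For $j\ge k$, row $t$ of $\Omega_kE_j$ has squared norm at most
$$36\gamma_t^2s_jw_{s_j}(t)\le36\gamma_t^2s\,\hat w_k(t),$$
by (2). Lemma A.1 gives $S\Omega_kE_j\approx_\delta\Omega_kE_j$, which advances the second bound in (11).

Next put
$$\bar E=(I-QQ^\top)\Omega_kA=(I-QQ^\top)\Omega_kE_k .$$
We have $\|\bar E\|\le6s$, and row $t$ of $\bar E$ has norm at most $\gamma_t\|E_k^\top e_t\|+6s\|q_t\|$. So $Z=[sQ,\bar E]$ has norm at most $6s$, and its squared row norms are at most $C\delta^2r_t/\omega$. Since $Q^\top\bar E=0$, Lemma A.1 yields
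$$SQ\approx_{\delta/s}Q,\qquad S\bar E\approx_\delta\bar E,\qquad\|Q^\top S^\top S\bar E\|\le13\delta .$$
In particular $FSQ=I$ and $\|F\|\le(1-\delta/s)^{-1}$. Moreover,
$$\|FS\bar E\|\le14\delta,\qquad\|SQFS\bar E\|\le14\delta .$$
The two terms of (3) act on orthogonal subspaces, so $\|W_{k+1}\|\le\max\{1,\|F\|^2\|W_k\|\}$. This advances the first bound in (11).

For a unit vector $x$, write $y=\Omega_kAx=Qb+e$, where $e=\bar Ex$. Since $e$ is orthogonal to $\operatorname{ran}Q\supset\mathcal Z_k$, we have $W_ke=e$. Therefore
$$\|W_k^{1/2}y\|^2=\|W_k^{1/2}Qb\|^2+\|e\|^2,$$
whereas (3) gives
$$\|W_{k+1}^{1/2}Sy\|^2=\|W_k^{1/2}Q(b+FSe)\|^2+\|(I-SQF)Se\|^2 .$$
The first norms on the two right-hand sides differ by at most $20\delta$, and the second by at most $15\delta$. The triangle inequality in $\mathbb R^2$ proves (12). Summing over the $K+1$ steps gives $W^{1/2}\Omega A\approx_{\epsilon/4}A$.

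**Cost.** All rates are positive, so $\mathbb E\,\Omega_k^\top\Omega_k=I$ for every $k$ and every outcome of Algorithm 1. At step $k$, the number of columns of $Q$ is at most $\sum_{j\le k}|J_j|\le C\omega N_\epsilon/s_k$. Hence
$$\mathbb E|T_{k+1}|\le\omega\delta^{-2}\Big(C\omega N_\epsilon s_k+s_k\sum_t\hat w_k(t)\Big)\le C\omega^2N_\epsilon s_k/\delta^2 .$$
Each step therefore reads at most $C\omega^3N_\epsilon^2/\delta^2$ entries in expectation. The expected total is at most $CL^6N_\epsilon^2/\epsilon^2$, and $\mathbb E|T_{K+1}|\le CL^4N_\epsilon/\epsilon$. Markov's inequality gives the stated bounds.

**Removing the restriction on $n$ and $p$.** If $S_1$ samples rows at rates $R\alpha_t$, then $\|A^\top e_t\|^2\le\alpha_t$ implies
$$\mathbb E\|A^\top S_1^\top S_1A-A^\top A\|_F^2\le1/R .$$
Take $R=C\epsilon^{-4}$. Outside an event of small constant probability, $A_1=S_1A$ has $n_1\le C\epsilon^{-4}$ rows and $A_1\approx_\epsilon A$.

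In the same way, sample the columns of $A_1$ at rates $C\epsilon^{-12}\beta_i$. This gives a matrix $A_2$ with at most $C\epsilon^{-12}$ columns and
$$A_1A_1^\top\preceq A_2A_2^\top+\epsilon^6I .$$
Consequently $A_1=A_2H+\epsilon^3H'$ for some $H,H'$ of norm at most one. Neither step reads an entry, and (6) applies to both.

Run Algorithms 1 and 2 on $A_2$, and put $\Theta=W^{1/2}\Omega$. Since $\mathbb E\|\Omega\|_F^2=n_1$, we have $\|\Theta\|\le C\epsilon^{-2}$ outside an event of small constant probability. Thus $\|\epsilon^3\Theta H'\|\le C\epsilon$, and $\Theta A_2\approx_\epsilon A_2$ implies $\Theta A_1\approx_{C\epsilon}A_1$. Return $(\Omega S_1,W)$, having started with $\epsilon/C$ in place of $\epsilon$. The constants in the finitely many uses of Markov's inequality can be chosen so that the total failure probability is below 0.01. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.4.** *If $G\approx_\epsilon A$ and $g=\lambda_d-\lambda_{d+1}>0$, then the leading $d$-dimensional right singular subspaces of $G$ and $A$ are within distance $C\sqrt d\,\epsilon/g$.*

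*Proof.* Put $\lambda=\lambda_d$. We may assume $\epsilon\le\lambda/4$, because $\Delta\le\sqrt{2d}$. For every $x$,
$$\big|\|Gx\|^2-\|Ax\|^2\big|\le(2\epsilon/\lambda)\big(\|Ax\|^2+\lambda^2\|x\|^2\big).$$
Hence $\lambda^2(A^\top A+\lambda^2I)^{-1}$ and its analogue for $G$ differ by at most $4\epsilon/\lambda$ in norm. The $d$ smallest eigenvalues of the former are separated from the others by at least $g/(4\lambda)$. The Davis–Kahan theorem, in the form of Yu et al. (2015), bounds $\Delta$ by $2\sqrt{2d}$ times the ratio of the perturbation to this separation. ∎

*Part (a).* Put $G_\circ=\Omega A$ and $G=W^{1/2}G_\circ$. Apply Theorem 4.1 twice, using (6) in between. With probability at least 0.97,
$$G\approx_\epsilon A,\qquad M_\circ^\top\approx_\epsilon G_\circ^\top,\qquad D_\epsilon(G_\circ)\le CD_\epsilon,\qquad\|G_\circ\|\le C,$$
and the size and norm bounds of that theorem hold for both runs. It follows that $M^\top\approx_{\sqrt2\epsilon}G^\top$, and so $|\hat\lambda_j-\lambda_j|\le3\epsilon$. The block read in Step 2 has at most $CL^8N_\epsilon^2/\epsilon^2$ entries.

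*Part (b).* Condition on this event. The matrix $Q$ of Step 3 has at most $\#\{j:\lambda_j(G_\circ)>\epsilon\}\le Cl$ columns. The residual $E=(I-QQ^\top)G_\circ$ satisfies $\|E\|\le3\epsilon$ and $\lambda_j(E)\le\lambda_j(G_\circ)$. Hence
$$\|E\|_F^2\le9\epsilon^2D_\epsilon(G_\circ)\le C\epsilon^2l .$$

Let $\Xi_j=(I-S_j^\top S_j)R_j$. Given the past, its rows are independent and centered. The two terms of the sampling rates give, conditionally,
$$\mathbb E\|R_{j+1}\|_F^2\le\tfrac14\|R_j\|_F^2,\qquad \mathbb E\|E^\top\Xi_j\|_F^2\le\|E\|_F^2\|R_j\|_F^2/l .$$
Telescoping gives $R_0-\hat Y=R_K+\sum_j(I-QQ^\top)\Xi_j$. Since $\|R_0\|_F^2\le2d$ and $2^{-K}=\epsilon$,
$$\mathbb E\|G^\top Y-\hat V\|_F\le\mathbb E\|G_\circ^\top R_K\|_F+\sum_j\mathbb E\|E^\top\Xi_j\|_F\le C\sqrt d\,\epsilon .$$
The expected number of nonzero rows of $\hat Y$ is at most $ClK$. With larger constants, both bounds hold without expectations, with probability at least 0.99.

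Let $g=\lambda_d-\lambda_{d+1}$. We may assume $\sqrt d\,\epsilon\le cg$, since otherwise the claim is trivial. Then $G$ has gap at least $g/2$. Let $\Pi$ project onto its leading $d$-dimensional right singular subspace.

By Lemma A.4, $\operatorname{ran}\Pi$ is within $\zeta=C\sqrt d\,\epsilon/g\le1/2$ of $\mathcal V_d$. By the same lemma, $\operatorname{ran}Y$ is within $\zeta$ of the leading left singular subspace of $G$. Therefore
$$\|(I-\Pi)G^\top Y\|_F\le\zeta\lambda_d(G),\qquad\lambda_d(G^\top Y)\ge\lambda_d(G)/2 .$$
Since $\lambda_d(G)\ge g/2$, we get $\lambda_d(\hat V)\ge\lambda_d(G)/4$, and
$$\Delta(\operatorname{ran}\hat V,\operatorname{ran}\Pi)\le\sqrt2\,\frac{\|(I-\Pi)\hat V\|_F}{\lambda_d(\hat V)}\le\frac{C\sqrt d\,\epsilon}{g}.$$
The triangle inequality finishes the proof. ∎

## Appendix B: Proofs of the lower bounds

### B.1 A testing problem

We use three published inequalities.

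1. Suppose $v\in\{\pm1\}^p$ has law proportional to $\exp(v^\top Hv/2)$, with $0\preceq H\prec I$. Then $\|\mathbb Evv^\top\|\le1/(1-\|H\|)$. This is the Poincaré inequality of Eldan et al. (2022), applied to linear functions.
2. Suppose $g_r$ are conditionally standard normal and $G_r$ are predictable symmetric $p\times p$ matrices. The probability that $\|\sum_rG_r^2\|\le\sigma^2$ and some partial sum of $\sum_rg_rG_r$ has norm above $x$ is at most $2pe^{-x^2/(2\sigma^2)}$. This is the Gaussian case of the master tail bound of Tropp (2011).
3. Suppose $y=\xi+z$, with $z\sim N(0,1)$ independent of $\xi$. The Kullback–Leibler divergence of $y$ from $N(0,1)$ is at most $\frac12\mathbb E(\mathbb E[\xi\mid y])^2$. This is the Gaussian logarithmic Sobolev inequality (Gross, 1975), because $\mathbb E[\xi\mid y]$ is the derivative of the log density ratio.

**Lemma B.1.** *Under $P_1$, let $Y_{ti}=\mu u_tv_i+Z_{ti}$ for $t\le n$ and $i\le p$. Here $u_t$ and $Z_{ti}$ are standard normal, the $v_i$ are uniform signs, and all are independent. Under $P_0$, let $Y=Z$. Put $L_0=\log(2mp)$. If*
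$$\mu^4(mL_0^2+p^2)L_0\le c, \tag{13}$$
*then the transcripts of any adaptive method making $m$ reads are within total variation $1/10$ under $P_0$ and $P_1$.*

*Proof.* We may assume that the method is deterministic and never repeats an entry. By exchangeability, we may also assume that it opens rows in the order $1,2,\dots$

At any time, let $y_t\in\mathbb R^p$ hold the entries read from row $t$, padded with zeros, and let $k_t$ be their number. Put $c_a=\mu^2/(1+a\mu^2)$. Integrating out $u$ shows that the posterior law of $v$ under $P_1$ is proportional to $\exp(v^\top Hv/2)$, where
$$H=\operatorname{off}\Big(\sum_tc_{k_t}y_ty_t^\top\Big)$$
and $\operatorname{off}$ deletes the diagonal. Writing $\Gamma$ for the posterior mean of $vv^\top$, we also have
$$\mathbb E_1[u_tv\mid\text{data}]=\mu^{-1}c_{k_t}\Gamma y_t. \tag{14}$$
If $\|H\|\le1/4$, then $\|\Gamma\|\le2$, by the first inequality applied to $H+I/4$.

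Suppose read $r$ reveals the value $g_r$ in column $i_r$. Suppose its row previously had $a$ entries read, forming the vector $y^{[r]}$. Then $H$ changes by
$$c_{a+1}g_r\big(e_{i_r}y^{[r]\top}+y^{[r]}e_{i_r}^\top\big)-(c_a-c_{a+1})\operatorname{off}\big(y^{[r]}y^{[r]\top}\big), \tag{15}$$
where $0\le c_a-c_{a+1}\le\mu^4$.

*Step 1: $H$ stays small under $P_0$.* Let $Y^{(a)}$ be the $m\times p$ matrix that contains the first $a$ entries read in each row, and zeros elsewhere. For fixed unit vectors $x$ and $z$, the variable $x^\top Y^{(a)}z$ is a sum of the $g_r$ with predictable coefficients whose squares total at most one. It is therefore sub-Gaussian with variance proxy one. Take a union bound over $a$, over row sets $T$, and over $1/4$-nets. With probability at least 0.99, all the row submatrices satisfy
$$\|Y_T^{(a)}\|^2\le C(|T|L_0+p).$$
The set $T_a$ of rows that receive more than $a$ reads has at most $m/a$ elements. Hence
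$$\Big\|\sum_ry^{[r]}y^{[r]\top}\Big\|\le\sum_{a=1}^{p-1}\|Y_{T_a}^{(a)}\|^2\le C(mL_0^2+p^2).$$
Each row meets each column at most once, so with probability at least 0.99,
$$\Big\|\sum_r\|y^{[r]}\|^2e_{i_r}e_{i_r}^\top\Big\|\le\sum_rg_r^2\le100m .$$

On these events, every partial sum of the second terms of (15) has norm at most $C\mu^4(mL_0^2+p^2)$. The same quantity bounds the predictable variation of the first terms, since $(e_iy^\top+ye_i^\top)^2=\|y\|^2e_ie_i^\top+yy^\top$ when $y_i=0$. By the second inequality and (13), $\|H\|\le1/8$ at all times with $P_0$-probability at least 0.97.

*Step 2: little information accumulates while $H$ is small.* Let $\tau$ be the first time that $\|H\|>1/8$, or $m$ if there is no such time. Let $\mathcal F_r$ be the history after $r$ reads. Apply the chain rule and the third inequality to the transcript stopped at $\tau$. If read $r$ is at position $(t_r,i_r)$, then
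$$\mathrm{KL}(P_1^\tau\|P_0^\tau)\le\frac{\mu^2}2\,\mathbb E_1\sum_{r\le\tau}\big(\mathbb E_1[u_{t_r}v_{i_r}\mid\mathcal F_r]\big)^2 .$$
By Jensen's inequality, replacing $\mathcal F_r$ by $\mathcal F_\tau$ can only increase the right-hand side. The positions are distinct, so (14) gives
$$\mathrm{KL}(P_1^\tau\|P_0^\tau)\le\frac{\mu^4}2\,\mathbb E_1\Big[\|\Gamma\|^2\sum_t\|y_t\|^2\Big], \tag{16}$$
with all quantities evaluated at time $\tau$.

Outside an event of $P_1$-probability $(2mp)^{-8}$, every entry in the first $m$ rows has square at most $CL_0$. Each jump (15) then has norm at most $C\mu^2\sqrt p\,L_0+C\mu^4pL_0$. This is at most $1/8$, by (13) and $2pL_0^2\le p^2L_0+L_0^3$. So $\|H\|\le1/4$ at time $\tau$, and the bracket in (16) is at most $CmL_0$.

On the exceptional event we use $\|\Gamma\|\le p$ and Cauchy–Schwarz, which show that it contributes at most $C$ to the expectation. The divergence is thus at most $C\mu^4mL_0$. By (13) and Pinsker's inequality, the stopped transcripts are within total variation 0.05. Undoing the stopping adds at most 0.03, by Step 1. ∎

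### B.2 Proof of Theorem 4.3

Let $\nu=\max_{s\ge\epsilon}sD_s^*$, attained at some $s_*\in[\epsilon,\lambda_1^*]$. The function $D_s^*$ is nonincreasing, while $s^2D_s^*$ is nondecreasing and at most one. For $s\ge1$ we have $D_s^*=D_1^*/s^2$, so (5) gives
$$N_\epsilon^*-1\le CL\nu. \tag{17}$$
The two monotonicity properties also give
$$D_s^*\min\{1,s^2/s'^2\}\le D_{s'}^*\qquad\text{for all }s,s'>0. \tag{18}$$

**Part (a).** First compare the zero matrix of side $h=\lfloor1/(3\epsilon)\rfloor$ with a matrix that has a single one in a uniformly random position. Both belong to $\mathcal C$, and their values of $\lambda_1$ differ by $1/h\ge3\epsilon$. Hence $m\ge c\epsilon^{-2}$.

Now put $s=C_2Ls_*$ with $C_2$ large, so that $sD_s^*\ge\nu/(C_2L)$. If $D_s^*<4$, then $sD_s^*\le\sqrt{D_s^*}<2$. In that case $N_\epsilon^*\le CL^2$ by (17), and the first bound suffices.

Otherwise set
$$p=\lfloor D_s^*\rfloor,\qquad\mu^2=\frac{100\epsilon}{sp},\qquad X=\frac{s\sqrt p}2\operatorname{sign}(Y),$$
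with $Y$ as in Lemma B.1. The entries of $X$ are bounded by one. As $n\to\infty$, $A^\top A$ converges in probability to $s^2I/4$ under $P_0$. Under $P_1$, given $v$, it converges to
$$\frac{s^2}4\big(I+\rho(vv^\top-I)\big),\qquad\rho=\frac2\pi\arcsin\frac{\mu^2}{1+\mu^2}\in[\mu^2/\pi,\ \mu^2].$$
Here $23\epsilon/s\le\rho(p-1)\le1$. The two limits of $\lambda_1$ therefore differ by more than $4\epsilon$, and both are below $s$.

For large $n$, with probability at least 0.99 under either law, $\lambda_1$ is within $\epsilon/2$ of its limit and is at most $s$. Then $X\in\mathcal C$ by (18). The method thus distinguishes $P_0$ from $P_1$ with advantage above 0.3.

On the other hand, suppose $m\le c\mu^{-4}/L^3$. Then $m\le\epsilon^{-4}$ and $p\le\epsilon^{-2}$, so $L_0\le CL$. Also $\mu^2p\le100/(C_2L)$. Hence (13) holds, contradicting Lemma B.1. We conclude that
$$m\ge\frac{c\,(sp)^2}{L^3\epsilon^2}\ge\frac{c\,\nu^2}{L^5\epsilon^2}.$$
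Together with (17) and $m\ge c\epsilon^{-2}$, this proves (a).

**Part (b).** We consider two choices of a scale $s$ and a power of two $k\le p$:
$$(s,k)=(\epsilon,p),\qquad\text{or}\qquad s=s_*\ \text{ and }\ 64D_s^*\le k<128D_s^* .$$
Put $\sigma^2=s^2D_s^*/4$, $a=\lambda_1^*/8$, $h=100\epsilon$ and $b=\sqrt{\sigma^2+h^2}$. For $C_0$ large we have $h\le a$.

By the Varshamov–Gilbert bound, there are at least $e^{k/16}$ vectors $\theta=(\theta',-\theta')\in\{\pm1\}^k$, any two of which differ in at least $k/4$ places. Draw $\theta$ uniformly from this set. Form an $n\times k$ matrix with entries $a+bY_{ti}$, where the $Y_{ti}$ are independent signs with mean $h\theta_i/b$. Repeat each column $p/k$ times to obtain $X$. Its entries are bounded by $a+b<1$.

As $n\to\infty$, the restriction of $A^\top A$ to vectors that are constant on each group of repeated columns converges to
$$k^{-1}(zz^\top+\sigma^2I),\qquad z=a\mathbf 1+h\theta .$$
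Since $\sigma^2/k\le\lambda_1^{*2}/4$, the limit has $\lambda_1<\lambda_1^*$ and $\lambda_1-\lambda_2\ge\lambda_1^*/128$. With probability tending to one, for all $s'\ge\epsilon$,
$$D_{s'}(A)\le D_{s'}^*+\min\{k,\ 2\sigma^2/s'^2\}\le129\,D_{s'}^* .$$
The last step follows from (18) for both choices of $(s,k)$. So $X\in\mathcal C$.

The lines spanned by two different vectors $z$ are at distance at least $h/(\sqrt2a)>500\epsilon/\lambda_1^*$. The method's allowed error is at most $128\epsilon/\lambda_1^*+o(1)$. For large $n$ it therefore identifies $\theta$ with probability at least 0.6.

Each newly revealed sign has divergence at most $h^2/b^2$ from a fair sign. The mutual information between $\theta$ and the transcript is thus at most $mh^2/b^2$. Fano's inequality and $k\ge64$ give
$$m\ge c\,kb^2/h^2\ge c\,k\,s^2D_s^*/\epsilon^2 .$$
The first choice of $(s,k)$ yields $m\ge c\,pD_\epsilon^*$. The second yields $m\ge c\,\nu^2/\epsilon^2$, and (17) completes the proof. ∎
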